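\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Digital Blind Box with Many Messages: Asymptotic Linear Capacity in Large Characteristic and Schemes for Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-database random symmetric private information retrieval (RSPIR), also called the digital blind box. A user who sends no query receives one of $K$ messages and learns nothing about the others, while neither database learns which message was received. Wang and Ulukus achieved rate $1/K$ and left the capacity open for $K\geq 5$. We prove two results for large $K$. First, among linear schemes over fields whose characteristic is sufficiently large relative to the size of the scheme, the optimal download per message symbol lies between $2\sqrt K-4$ and $2\sqrt K+1$. The capacity of this class is therefore asymptotic to $1/(2\sqrt K)$. Second, we construct binary schemes for short messages. For every fixed $\epsilon>0$ and large $K$, they achieve rate $K^{-1/2-\epsilon}$ with message length polynomial in $K$, whereas schemes derived from coded caching use length $2^{\Theta(\sqrt K\log K)}$ for rate of order $K^{-1/2}$. For one-bit messages, they use $O(K^{0.692})$ bits in total. The same construction improves the exponent $0.728\ldots$ of Ambainis and Lokam for the simultaneous messages complexity of the generalized addressing function over $\F_2^m$. The leading constant for nonlinear schemes or small characteristic, and the optimal exponent for one-bit messages, remain open.
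\end{abstract}

\section{Introduction}

A blind box is sold sealed. The buyer takes home one item of a known collection without choosing it, and the seller never finds out which item it was. Wang and Ulukus \cite{WU} turned this into an information-theoretic problem. Two databases hold the same $K$ messages, and each sends a single answer that it picks independently of the other. Every pair of answers must reveal exactly one message, whose index is hidden from each database.

In private information retrieval (PIR) \cite{CKGS} and symmetric PIR (SPIR) \cite{GIKM}, the user coordinates the databases through correlated queries. The capacity of two-database SPIR is then $1/2$ for all $K$ \cite{SJ}. The blind box problem, named random SPIR (RSPIR) in \cite{WU}, asks what it costs to lose this coordination. Reference \cite{WU} treats $K=2,3,4$, gives a general scheme of rate $1/K$, and leaves $K\geq5$ open.

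Without database privacy, the task has been studied under other names. It is the one-round form of random-index PIR \cite{GHMNY}, for which Kolby, Roy, Sternad and Yakoubov \cite{KRSY} prove an $\Omega(\sqrt K)$ lower bound. Gholami, Wan, Sun, Ji and Caire \cite{GWSJC} call it PIR with uniform demand and independent queries. They obtain an order-optimal scheme from the coded caching scheme of Maddah-Ali and Niesen \cite{MAN}. This identifies the order $\sqrt K$ of the normalized download but not its leading constant, and it splits each message into $2^{\Theta(\sqrt K\log K)}$ pieces.

For one-bit messages, the question is older. In the generalized addressing problem \cite{BGKL,PRS}, two players know a table of $K=2^m$ bits indexed by $\F_2^m$. One also knows $a$ and the other knows $b$. Each sends one message to a referee, who knows only $a$ and $b$ and must output entry $a+b$. The known lower bound is $\Omega(\sqrt K)$. Babai, G\'al, Kimmel and Lokam \cite{BGKL} gave a protocol with $O(K^{0.92})$ bits. In 2000, Ambainis and Lokam \cite{AL} reduced the exponent to $0.728\ldots$, which is the best earlier exponent known to us.

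In this paper, we address both the constant and the message length. For linear schemes in sufficiently large characteristic, we determine the optimal normalized download to within an additive $5$, for every $K$. The new part is the converse, which allows answer sets of any size and any assignment of messages to pairs of answers. We then construct binary RSPIR schemes that approach the optimal exponent $1/2$ with polynomial message length and reach the exponent $0.692$ with one-bit messages. We do not determine the exact capacity for any individual $K\geq5$.

\section{RSPIR: Problem Formulation}

We use the model of \cite{WU}. Two non-colluding databases store $K\geq2$ independent messages $W_1,\dots,W_K$, each uniform on $\F_q^L$. They share common randomness $\mathcal S$, which is independent of the messages and unknown to the user.

Database $1$ draws a uniform index $a\in[M_1]$ and sends $A_a$. Database $2$ draws a uniform index $b\in[M_2]$ and sends $B_b$. The two indices are independent of each other and of $(W_{1:K},\mathcal S)$, and the user receives them with the answers. A public table assigns a message index $\theta_{a,b}\in[K]$ to each pair. For every fixed $(a,b)$, we require
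\begin{align}
\text{[deterministic answer]}\quad & H(A_a,B_b\,|\,W_{1:K},\mathcal S)=0,\\
\text{[random reliability]}\quad & H(W_{\theta_{a,b}}\,|\,A_a,B_b)=0, \label{eq:rel}\\
\text{[database privacy]}\quad & I\big((W_k)_{k\neq\theta_{a,b}};A_a,B_b\big)=0. \label{eq:dbp}
\end{align}
In addition, for every $k\in[K]$,
\begin{align}
\text{[user privacy]}\quad \Pr(\theta_{a,b}=k\,|\,a)=\Pr(\theta_{a,b}=k\,|\,b)=\frac1K. \label{eq:up}
\end{align}
Thus $a$, $b$ and $\theta_{a,b}$ are pairwise independent.

The download cost $D$ is the largest total number of symbols in a pair $(A_a,B_b)$, and the rate is $L/D$. As in \cite{WU}, the indices are not counted in $D$. They take $O(\log K)$ bits in all of our schemes.

A scheme is \emph{linear} if $\mathcal S$ is a uniform vector over $\F_q$ and every answer is an $\F_q$-linear function of $(W_{1:K},\mathcal S)$. We define the \emph{linear capacity in large characteristic}, $C_K^{\rm lin}$, as the supremum of $L/D$ over all tuples $(L,D,M_1,M_2)$ for which linear schemes exist in infinitely many characteristics.

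\section{Main Results}

\begin{theorem}\label{thm:cap}
Let $K\geq2$.
\begin{enumerate}
\item[(i)] For all $L,M_1,M_2$, there is a number $\chi_0=\chi_0(K,L,M_1,M_2)$ such that every linear RSPIR scheme with these parameters, over a field of characteristic greater than $\chi_0$, satisfies
\begin{align}
D\geq\frac{2K}{\sqrt K+2}\,L. \label{eq:conv}
\end{align}
\item[(ii)] Over every finite field, there is a linear RSPIR scheme with $M_1=M_2=K$, $L=\binom{K-1}{\lfloor\sqrt K\rfloor-1}$ and $D<(2\sqrt K+1)L$.
\end{enumerate}
Consequently,
\begin{align}
2\sqrt K-4<\frac{1}{C_K^{\rm lin}}<2\sqrt K+1 .
\end{align}
\end{theorem}

\begin{theorem}\label{thm:short}
Over $\F_2$, there are RSPIR schemes, not necessarily linear, with $M_1=M_2\leq K^2$ and the following costs.
\begin{enumerate}
\item[(i)] For $L=1$, the download cost is $D=O(K^{0.692})$.
\item[(ii)] For every $\epsilon\in(0,1)$, every $K\geq K_0(\epsilon)$ and every $L\geq K^{2/\epsilon}$, the download cost is $D\leq K^{1/2+\epsilon}L$.
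\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:gaf}
The generalized addressing problem over $\F_2^m$, with $K=2^m$, has a deterministic simultaneous messages protocol in which the two players send $O(K^{0.692})$ bits.
\end{theorem}

Section~\ref{sec:conv} proves Theorem~\ref{thm:cap}(i). The remaining statements are proved in Section~\ref{sec:ach}.

\begin{remark}
The proof of \eqref{eq:conv} does not use database privacy. It therefore also covers linear schemes in large characteristic for the task without this requirement, and shows that database privacy costs less than $5$ symbols per message symbol in that class. We do not use the reduction to $M_1=M_2=K$ sketched in \cite{WU}.
\end{remark}

\begin{remark}
The exponent $1/2$ in Theorem~\ref{thm:short}(ii) cannot be lowered by any scheme. We recall the known sampling argument; see \cite{BGKL,KRSY,GWSJC}. Draw $\lceil\sqrt K\rceil$ independent indices for each database. By \eqref{eq:up}, the resulting values of $\theta$, of which there are at least $K$, are uniform and pairwise independent. By the second moment inequality, each $k$ occurs among them with probability at least $1/2$. Some such sample of answers therefore determines at least $K/2$ messages, which gives $\lceil\sqrt K\rceil D\geq KL/2$.
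\end{remark}

\begin{remark}
For $K=2^m$, the schemes of Theorem~\ref{thm:short} can be run with $a,b\in\F_2^m$ and $\theta_{a,b}=a+b$. A user who wants $W_k$ may then send a uniform $a$ and $b=a+k$ as queries. Hence the same download costs hold for two-database SPIR with the minimum upload of $\log_2K$ bits per database, the setting of \cite{ZWSF,WUcost}.
\end{remark}

\section{Converse Proof}\label{sec:conv}

We represent answers and messages by complex subspaces and choose an inner product in which the answers are spread evenly. If the download is small, user privacy makes the decoded message almost orthogonal to each answer. It can lie in the sum of the two answers only if they almost intersect, and this is rare for independent answers.

Rescaling followed by a trace estimate has been used for sign rank by Forster \cite{Forster}, and for locally correctable codes and subspace arrangements in \cite{DSW,DH}. The rescaling lemma below is known; see \cite{Klyachko,BCCT}. We include its proof. We write $P_E$ for the orthogonal projection onto a subspace $E$.

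\begin{lemma}\label{lem:scale}
Let $E_i$ be finitely many subspaces of $\mathbb C^n$, with weights $\pi_i>0$ such that $\sum_i\pi_i\dim E_i=\mu n$. Suppose that
\begin{align}
\sum_i\pi_i\dim(E_i\cap U)<\mu\dim U \label{eq:stable}
\end{align}
for every subspace $U\neq0,\mathbb C^n$. Then $\sum_i\pi_iP_{E_i}=\mu I$ for some Hermitian inner product on $\mathbb C^n$.
\end{lemma}

\begin{proof}
Let the columns of $\mathbf E_i$ be a basis of $E_i$. On positive definite matrices $X$ of determinant $1$, consider
\[
\Phi(X)=\sum_i\pi_i\ln\det(\mathbf E_i^*X\mathbf E_i).
\]
We first show that $\Phi$ has a minimizer. Write the members of a minimizing sequence as $Q\,\mathrm{diag}(e^{\lambda_1},\dots,e^{\lambda_n})Q^*$, where $Q$ is unitary, $\lambda_1\leq\dots\leq\lambda_n$ and $\sum_j\lambda_j=0$. If $\lambda_n-\lambda_1$ stays bounded, compactness gives a minimizer. Otherwise, pass to a subsequence with $\lambda_n-\lambda_1\to\infty$ and $Q\to Q_\infty$.

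Let $U_j$ be the span of the first $j$ columns of $Q_\infty$, and let $T_i$ be the set of $j$ with $E_i\cap U_j\neq E_i\cap U_{j-1}$. The minor of $Q_\infty^*\mathbf E_i$ on the rows $T_i$ is nonzero, as an echelon basis of $E_i$ shows. By the Cauchy--Binet formula, along the tail of the subsequence,
\begin{align*}
\Phi(X)&\geq\sum_i\pi_i\sum_{j\in T_i}\lambda_j-O(1)\\
&=\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\Big(\mu j-\sum_i\pi_i\dim(E_i\cap U_j)\Big)-O(1),
\end{align*}
where the equality is summation by parts and uses $\sum_j\lambda_j=0$. By \eqref{eq:stable}, the last expression tends to $+\infty$, a contradiction.

Use a minimizer as the inner product and pass to orthonormal coordinates, so that $\Phi$ is minimized at $I$. For every traceless Hermitian $H$, differentiating $\Phi(e^{xH})$ at $x=0$ gives $\tr(H\sum_i\pi_iP_{E_i})=0$. Hence $\sum_i\pi_iP_{E_i}$ is a multiple of $I$. Its trace is $\mu n$.
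\end{proof}

\begin{lemma}\label{lem:angle}
Let $\mathsf A,\mathsf B,\mathsf W$ be subspaces of a finite-dimensional Hermitian space, with $\mathsf W\subseteq\mathsf A+\mathsf B$ and $w=\dim\mathsf W$. Then
\begin{align}
w\leq\tr\big(P_{\mathsf W}(P_{\mathsf A}+P_{\mathsf B})\big)+\sqrt{w\,\tr(P_{\mathsf A}P_{\mathsf B})}. \label{eq:angle}
\end{align}
\end{lemma}

\begin{proof}
Let the columns of $\mathbf A$ and $\mathbf B$ be orthonormal bases of $\mathsf A$ and $\mathsf B$, and put $\mathbf T=[\mathbf A\ \ \mathbf B]$. Let $\gamma_i$ be the singular values of $\mathbf A^*\mathbf B$, so that $\sum_i\gamma_i^2=\tr(P_{\mathsf A}P_{\mathsf B})$. The eigenvalues of $\mathbf T^*\mathbf T$ are the numbers $1\pm\gamma_i$ and possibly further copies of $1$. The nonzero ones are the eigenvalues of $\mathbf T\mathbf T^*=P_{\mathsf A}+P_{\mathsf B}$ on $\mathsf A+\mathsf B$.

On this subspace, let $R$ be the positive part of $I-P_{\mathsf A}-P_{\mathsf B}$. Then $\tr R^2\leq\sum_i\gamma_i^2$. Since $\mathsf W\subseteq\mathsf A+\mathsf B$, the Cauchy--Schwarz inequality gives
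\[
w-\tr\big(P_{\mathsf W}(P_{\mathsf A}+P_{\mathsf B})\big)\leq\tr(P_{\mathsf W}R)\leq\sqrt{w\,\tr R^2}. \qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:cap}(i). In a linear scheme, set $\mathcal S=0$. The answers are then given by matrices $\mathbf A_a,\mathbf B_b$ with $KL$ columns. Let $\mathbf W_k$ be the $L\times KL$ matrix that selects message $k$. By \eqref{eq:rel}, there are decoding matrices such that
\begin{align}
\mathbf X_{a,b}\mathbf A_a+\mathbf Y_{a,b}\mathbf B_b=\mathbf W_{\theta_{a,b}}\quad\text{for all }a,b. \label{eq:system}
\end{align}

First, suppose that \eqref{eq:system} has a solution over $\mathbb C$, where $\theta$ satisfies \eqref{eq:up} and each pair $\mathbf A_a,\mathbf B_b$ has at most $D$ rows in total. For a nonzero quotient space $V$ of $\mathbb C^{KL}$, let $\mathsf A_a,\mathsf B_b,\mathsf W_k$ be the images in $V$ of the row spaces of $\mathbf A_a,\mathbf B_b,\mathbf W_k$. Define
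\[
\mu(V)=\frac{\E\dim\mathsf A_a+\E\dim\mathsf B_b}{\dim V}.
\]
This ratio takes finitely many values. Among the quotients that minimize it, fix one, $V$, of the smallest dimension $n$, and write $\mu=\mu(V)$. Comparison with the whole space gives
\begin{align}
\mu\leq\frac{D}{KL}. \label{eq:mu}
\end{align}
For every subspace $U\neq0,V$ of $V$, we have $\mu(V/U)>\mu$. Equivalently,
\[
\E\dim(\mathsf A_a\cap U)+\E\dim(\mathsf B_b\cap U)<\mu\dim U .
\]
Lemma~\ref{lem:scale}, with weights $1/M_1$ and $1/M_2$, now gives an inner product on $V$ for which
\begin{align}
\bar P_{\mathsf A}+\bar P_{\mathsf B}=\mu I,\qquad\text{where }\bar P_{\mathsf A}=\E P_{\mathsf A_a},\quad\bar P_{\mathsf B}=\E P_{\mathsf B_b}. \label{eq:flat}
\end{align}

Write $\theta=\theta_{a,b}$ and $\bar w=\E\dim\mathsf W_\theta$. The spaces $\mathsf W_k$ span $V$ and $\theta$ is uniform, so $\bar w\geq n/K>0$. We also have
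\begin{align}
\E\tr\big(P_{\mathsf W_\theta}(P_{\mathsf A_a}+P_{\mathsf B_b})\big)&=\tr\big((\E P_{\mathsf W_\theta})(\bar P_{\mathsf A}+\bar P_{\mathsf B})\big)=\mu\bar w, \label{eq:first}\\
\E\tr(P_{\mathsf A_a}P_{\mathsf B_b})&=\tr\big(\bar P_{\mathsf A}(\mu I-\bar P_{\mathsf A})\big)\leq\frac{\mu^2n}{4}. \label{eq:second}
\end{align}
Both lines use \eqref{eq:flat}. In \eqref{eq:first}, we use that $\theta$ is independent of $a$ and also of $b$. In \eqref{eq:second}, we use that $a$ is independent of $b$ and that $x(\mu-x)\leq\mu^2/4$ for real $x$.

By \eqref{eq:system}, $\mathsf W_\theta\subseteq\mathsf A_a+\mathsf B_b$. Averaging \eqref{eq:angle} over $(a,b)$ and applying the Cauchy--Schwarz inequality to its last term, we obtain
\begin{align}
\bar w\leq\mu\bar w+\frac\mu2\sqrt{\bar wn}\leq\mu\bar w\Big(1+\frac{\sqrt K}{2}\Big).
\end{align}
Together with \eqref{eq:mu}, this proves \eqref{eq:conv} for complex solutions.

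Next, fix $K,L,M_1,M_2$. There are finitely many tables $\theta$ satisfying \eqref{eq:up}, and finitely many lists of answer lengths violating \eqref{eq:conv}. For each such choice, \eqref{eq:system} is a system of polynomial equations in the matrix entries. It has integer coefficients and no complex solution. By the Nullstellensatz, after clearing denominators, the ideal that these equations generate over $\mathbb Z$ contains a positive integer. The system thus has no solution in a field whose characteristic exceeds that integer. Taking $\chi_0$ to be the largest of these finitely many integers completes the proof.

\section{Achievability}\label{sec:ach}

\subsection{Long Messages}

The scheme for Theorem~\ref{thm:cap}(ii) combines known ideas. As in \cite{GWSJC}, one database sends a cache and the other sends a coded caching broadcast. The underlying caching scheme is the secret-shared scheme of \cite{RPKP}, which we write in exterior algebra so that it works over every field.

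Index the messages by $\mathbb Z_K$ and let $\theta_{a,b}=a+b$. Let $\Lambda^t$ be the $t$th exterior power of $\F_q^K$, whose standard basis is $(e_j)_{j\in\mathbb Z_K}$. Contraction with the $b$th coordinate, denoted by $\iota_b$, satisfies
\begin{align}
\iota_b(v\wedge X)=v_bX-v\wedge\iota_bX\qquad(v\in\F_q^K). \label{eq:contract}
\end{align}
Put $u=\sum_je_j$ and $t=\lfloor\sqrt K\rfloor-1$. The spaces $u\wedge\Lambda^t$ and $\iota_b\Lambda^t$ have dimensions $L=\binom{K-1}{t}$ and $\binom{K-1}{t-1}$. By \eqref{eq:contract}, the map $X\mapsto(u\wedge X,\iota_bX)$ is injective on $\Lambda^t$. By counting dimensions, it is a bijection onto the product of these two spaces.

Regard $W_k$ as an element of $u\wedge\Lambda^t$. Using common randomness, independently for each $k$, the databases choose a uniform $X_k\in\Lambda^t$ subject to $u\wedge X_k=W_k$. This is a linear encoding, and the bijection shows that $\iota_bX_k$ is independent of $W_k$. With a further uniform $S\in\Lambda^{t+1}$, the answers are
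\begin{align}
A_a=S+\sum_je_j\wedge X_{a+j},\qquad B_b=\big(\iota_bS,\ (\iota_bX_k)_{k\in\mathbb Z_K}\big).
\end{align}
By \eqref{eq:contract},
\begin{align}
X_{a+b}=\iota_bA_a-\iota_bS+\sum_je_j\wedge\iota_bX_{a+j}, \label{eq:declong}
\end{align}
so the user recovers $W_{a+b}$. Equation \eqref{eq:declong} also shows that the pair of answers is a function of $A_a$, $X_{a+b}$ and $(\iota_bX_k)_{k\neq a+b}$. Since $A_a$ is uniform and independent of all the $X_k$, these variables are jointly independent of $(W_k)_{k\neq a+b}$. This proves \eqref{eq:dbp}.

Finally, $D=\binom K{t+1}+\binom{K-1}{t}+K\binom{K-1}{t-1}$, and therefore
\begin{align}
\frac DL=\frac K{t+1}+1+\frac{Kt}{K-t}
=2\sqrt K+\frac{(\sqrt K-t-1)^2}{t+1}+\frac{t^2}{K-t}<2\sqrt K+1,
\end{align}
where the inequality follows from $0\leq\sqrt K-t-1<1$ and $K-t>t(t+1)$.

\subsection{Short Messages}

Let $h$ be the binary entropy function. Fix an integer $r\geq1$ and numbers $\frac12\geq p_1>\dots>p_r>p_{r+1}=0$. Define
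\begin{align}
\bar p_i=\frac{p_i+p_{i+1}}2,\qquad\sigma=\sum_{i=1}^rh(p_i),\qquad\eta=\sum_{i=1}^rh(\bar p_i).
\end{align}
From now on, implied constants and $o(1)$ terms may depend on the $p_i$, but not on $L$.

\begin{proposition}\label{prop:general}
For all $K\geq2$ and $L\geq1$, there is a binary RSPIR scheme with $M_1=M_2\leq K^2$ and
\begin{align}
D\leq K^{o(1)}\big(K^{\eta}+LK^{1-\sigma+\eta}\big). \label{eq:general}
\end{align}
\end{proposition}

We first handle $2^m$ messages, indexed by $G=\F_2^m$, without database privacy. For $r=1$, the construction is a form of the degree-splitting protocol of \cite{BGKL,AL}. The gain comes from replacing each variable by a sum of $r$ variables with increasing weights, and from storing data in what amount to derivatives. Storing derivatives is the idea behind multiplicity codes \cite{KSY}. Differently weighted copies of a variable are familiar from Roth's method in Diophantine approximation \cite{Roth}.

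Consider the commutative ring
\[
\mathcal R=\F_2[e_{ij}:i\in[r],\,j\in[m]]\big/(e_{ij}^2:i\in[r],\,j\in[m]),
\]
which has the squarefree monomials as a basis. Give $e_{ij}$ the weight $w_i=\log_2\frac{1-\bar p_i}{\bar p_i}$, so that $0<w_1<\dots<w_r$. The weight of a monomial is the sum of the weights of its variables. Let $\mathcal R_{\leq x}$ and $\mathcal R_{>x}$ be the spans of the monomials of weight at most $x$ and greater than $x$. The latter is an ideal. Write $[f]_x$ for the component of $f$ in $\mathcal R_{\leq x}$.

For $j\in[m]$ and $c\in G$, put
\begin{align}
x_j=e_{1j}+\dots+e_{rj},\qquad\tau_c=\prod_{j:\,c_j=1}(1+x_j).
\end{align}
Since $x_j^2=0$, we have $\tau_a\tau_b=\tau_{a+b}$. In particular, each $\tau_c$ is a unit, and the span of the $\tau_c$ contains every product of the $x_j$.

Let $n_i=\lfloor p_im\rfloor$ for $i\in[r+1]$, and define
\begin{align}
d&=\sum_{i=1}^rw_in_i, & s&=\sum_{i=1}^rw_in_{i+1}, & t&=\frac{d-s}2\geq0,\\
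V&=\mathcal R/\mathcal R_{>d}, & Z&=\mathcal R_{\leq s}, & Y&=\mathcal R_{\leq s+t}.
\end{align}
The bits of $W_c$ will be values of linear functionals on $V$ at vectors $\tau_cz$ with $z\in Z$. The answers will be linear functionals on $Y$. The next lemma shows that there are many independent vectors $\tau_cz$, while $Y$ is small.

\begin{lemma}\label{lem:dim}
The vectors $\tau_cz$, with $c\in G$ and $z\in Z$, span a subspace of $V$ of dimension at least
\[
n:=\prod_{i=1}^r\binom m{n_i}\geq\frac{2^{\sigma m}}{(m+2)^{O(1)}}.
\]
Moreover, $\dim Z\leq\dim Y\leq2^{\eta m}$.
\end{lemma}

\begin{proof}
Let $f_{ij}=e_{ij}+e_{i+1,j}+\dots+e_{rj}$. For sets $T_1,\dots,T_r\subseteq[m]$ with $|T_i|=n_i$, put
\[
F_T=\prod_{i=1}^r\prod_{j\in T_i}f_{ij}.
\]
One term in the expansion of $F_T$ is the squarefree monomial $\prod_i\prod_{j\in T_i}e_{ij}$, of weight $d$. Every other term is zero or has greater weight. Hence the $n$ elements $F_T$ are linearly independent in $V$.

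On the other hand, $f_{1j}=x_j$, and $f_{ij}=x_j+(e_{1j}+\dots+e_{i-1,j})$ for $i\geq2$. Expanding in this way writes $F_T$ as a sum of terms, each a product of some $x_j$ and a monomial of weight at most $\sum_{i\geq2}w_{i-1}n_i=s$. Thus $F_T$ lies in the span of the $\tau_cz$. The estimate for $n$ follows from Stirling's formula.

For the last claim, the sum of $2^{-\text{weight}}$ over all monomials is $\prod_i(1+2^{-w_i})^m$, and $s+t\leq m\sum_iw_i\bar p_i$. Therefore,
\[
\dim Y\leq2^{s+t}\prod_{i=1}^r(1+2^{-w_i})^m\leq\prod_{i=1}^r2^{m(w_i\bar p_i-\log_2(1-\bar p_i))}=2^{\eta m}. \qedhere
\]
\end{proof}

Next, we split the value at $\tau_{a+b}z$ between the two databases. For $z\in Z$, let
\begin{align}
\rho_b=\tau_b-[\tau_b]_t,\qquad u_{b,z}=[\tau_b]_t\,z,\qquad v_{a,z}=[\tau_az]_{s+t}.
\end{align}
Both $u_{b,z}$ and $v_{a,z}$ lie in $Y$. Given a linear functional $\phi$ on $V$, define two linear functionals on $Y$ by $\alpha_a(y)=\phi(\tau_ay)$ and $\beta_b(y)=\phi(\rho_by)$.

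\begin{lemma}\label{lem:split}
For all $a,b\in G$ and $z\in Z$,
\begin{align}
\phi(\tau_{a+b}z)=\alpha_a(u_{b,z})+\beta_b(v_{a,z}). \label{eq:split}
\end{align}
\end{lemma}

\begin{proof}
We have $\tau_{a+b}z=\tau_au_{b,z}+\rho_b\tau_az$. Since $\rho_b\in\mathcal R_{>t}$ and $\tau_az-v_{a,z}\in\mathcal R_{>s+t}$, their product lies in $\mathcal R_{>s+2t}=\mathcal R_{>d}$. Hence $\rho_b\tau_az=\rho_bv_{a,z}$ in $V$.
\end{proof}

To store all the messages, we use $J$ functionals $\phi_1,\dots,\phi_J$ on $V$. A \emph{slot} is a pair $(\nu,z)$, where $\nu\in[J]$ and $z$ is a monomial in $Z$.

\begin{lemma}\label{lem:store}
For some $J\leq3(m+2)^2(1+L2^m/n)$, we can assign a slot to each pair $(c,l)\in G\times[L]$, independently of the message values, with the following property. For all message values, there are linear functionals $\phi_1,\dots,\phi_J$ on $V$ such that $\phi_\nu(\tau_cz)$ is the $l$th bit of $W_c$ whenever $(\nu,z)$ is the slot of $(c,l)$.
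\end{lemma}

\begin{proof}
Choose a maximal set $\mathcal I$ of pairs $(c,z)$, with $z$ a monomial in $Z$, subject to two conditions: the vectors $\tau_cz$ are linearly independent in $V$, and each $c$ occurs at most $L$ times. Let $E$ be the span of these vectors, let $\lambda(c)$ be the number of occurrences of $c$, and let $C=\{c:\lambda(c)<L\}$.

If $|C|\leq2^{m-1}$, then $|\mathcal I|\geq L2^{m-1}$. Otherwise, some $m+1$ translates $C+g$ cover $G$, since that many random translates miss a given point with probability less than $2^{-m-1}$. By maximality, $\tau_cZ\subseteq E$ in $V$ for all $c\in C$. The corresponding $m+1$ spaces $\tau_gE$ therefore span all the vectors $\tau_cz$, and Lemma~\ref{lem:dim} gives $(m+1)|\mathcal I|\geq n$. In both cases,
\[
\delta:=\frac{|\mathcal I|}{L2^m}\geq\frac1{m+2}\min\Big\{1,\frac n{L2^m}\Big\}.
\]

Let $J=\lceil2(m+2)/\delta\rceil$, which satisfies the stated bound, and draw independent uniform $g_1,\dots,g_J\in G$. For fixed $c$, the variables $\lambda(c+g_\nu)/L$ are independent, lie in $[0,1]$, and have mean $\delta$. Markov's inequality and the bound $e^{-x}\leq1-x/2$ on $[0,1]$ give
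\[
\Pr\Big(\sum_\nu\lambda(c+g_\nu)<L\Big)\leq e\,(1-\delta/2)^J\leq e^{-m-1}<2^{-m}.
\]
We can thus fix the $g_\nu$ so that this sum is at least $L$ for every $c$.

Assign the $L$ bits of $W_c$ to $L$ distinct slots $(\nu,z)$ with $(c+g_\nu,z)\in\mathcal I$. For each $\nu$, the vectors $\tau_cz$ with $(c+g_\nu,z)\in\mathcal I$ are independent, because multiplication by $\tau_{g_\nu}$ is invertible on $V$. The values of $\phi_\nu$ on them can therefore be prescribed freely.
\end{proof}

Both databases compute the same $\phi_1,\dots,\phi_J$ from the messages by a fixed rule. Let $\alpha_{\nu,a}$ and $\beta_{\nu,b}$ be the functionals on $Y$ obtained from $\phi_\nu$. If database $1$ sends all the $\alpha_{\nu,a}$ and database $2$ sends all the $\beta_{\nu,b}$, then \eqref{eq:split} gives the user $W_{a+b}$. The number of bits sent by each database is
\begin{align}
J\dim Y\leq(m+2)^{O(1)}\big(2^{\eta m}+L\,2^{(1-\sigma+\eta)m}\big). \label{eq:cost}
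\end{align}

\subsection{Database Privacy and Arbitrary $K$}

We use conditional disclosure of secrets (CDS) \cite{GIKM}, in the following form due to Liu, Vaikuntanathan and Wee. A smaller cost is obtained in \cite{BPP}, but we do not need it.

\begin{lemma}[\cite{LVW}]\label{lem:cds}
Fix any predicate on $[M]\times[M]$. Two parties hold $a$ and $b$, respectively, and share a secret bit and independent common randomness. Each can send one message, of length $2^{O(\sqrt{\log M\log\log M})}$, to a receiver who knows $(a,b)$, with the following guarantees. If the predicate holds, the receiver recovers the secret with certainty. Otherwise, the joint distribution of the two messages does not depend on the secret.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Index the messages by $\mathbb Z_K$. Partition them into blocks whose sizes are the distinct powers of two in the binary expansion of $K$, and identify the block of size $2^m$ with $\F_2^m$. The indices are $a=(a',a'')$ and $b=(b',b'')$ in $\mathbb Z_K\times\F_2^{\lfloor\log_2K\rfloor}$. The block of $\theta_{a,b}$ is the one that contains $a'+b'$. If this block has size $2^m$, the position of $\theta_{a,b}$ in it is given by the first $m$ coordinates of $a''+b''$. This table satisfies \eqref{eq:up}. When $K$ is a power of two, $a'$ and $b'$ can be omitted.

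The databases carry out the following steps for every block, with independent randomness. Within a block of size $2^m$, we abbreviate the first $m$ coordinates of $a''$ and $b''$ to $a$ and $b$ in subscripts. The common randomness contains uniform linear functionals $R_\nu,R'_\nu$ on $Y$ for each $\nu$, and uniform bits $S_{\nu,z},\kappa_{\nu,z}$ for each slot, all independent. For all $\nu$ and all slots, the databases send
\begin{align}
\text{database 1:}&\quad\alpha_{\nu,a}+R_\nu,\qquad R'_\nu(v_{a,z})+S_{\nu,z}, \label{eq:db1}\\
\text{database 2:}&\quad\beta_{\nu,b}+R'_\nu,\qquad R_\nu(u_{b,z})+S_{\nu,z}+\kappa_{\nu,z}. \label{eq:db2}
\end{align}
Call a slot \emph{active} if it belongs to the block of $\theta_{a,b}$ and is assigned to a bit of $W_{\theta_{a,b}}$. This is a public predicate of the two full indices. For each slot, the databases also run Lemma~\ref{lem:cds} with this predicate, the secret $\kappa_{\nu,z}$ and fresh randomness. Let $\Gamma_{\nu,z}$ be the resulting pair of messages.

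To decode, the user evaluates the two masked functionals at $u_{b,z}$ and $v_{a,z}$, respectively, and adds the results to the two bits sent for the slot in \eqref{eq:db1} and \eqref{eq:db2}. By \eqref{eq:split}, the sum is
\begin{align}
O_{\nu,z}=\phi_\nu(\tau_{a+b}z)+\kappa_{\nu,z}.
\end{align}
For every active slot, $\Gamma_{\nu,z}$ reveals $\kappa_{\nu,z}$. The user thus recovers all the bits of $W_{\theta_{a,b}}$.

For database privacy, fix the two indices and condition on the values of all messages. Let $U$ consist of all the masked functionals and all the slot bits in \eqref{eq:db1}. The pads $R_\nu,R'_\nu,S_{\nu,z}$ make $U$ uniform and independent of the keys $\kappa_{\nu,z}$ and the CDS randomness. The slot bits in \eqref{eq:db2} are fixed functions of $U$ and the $O_{\nu,z}$. It therefore suffices to examine the pairs $(O_{\nu,z},\Gamma_{\nu,z})$, which are independent of each other and of $U$.

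For an inactive slot, $\Gamma_{\nu,z}$ is independent of the uniform key, so the distribution of the pair does not depend on the messages. For an active slot, it depends only on one bit of $W_{\theta_{a,b}}$. Hence the conditional distribution of the answers given $W_{1:K}$ depends only on $W_{\theta_{a,b}}$. Since the messages are independent, \eqref{eq:dbp} follows.

A block has $J\dim Z\leq J\dim Y$ slots, and each use of Lemma~\ref{lem:cds} costs $K^{o(1)}$ bits. Concavity of $h$ gives $\eta\geq\sigma-\frac12$, so both exponents in \eqref{eq:cost} are positive. Summing over the at most $1+\log_2K$ blocks proves \eqref{eq:general}.
\end{proof}

\subsection{Choice of Parameters}

For one-bit messages, take $r=2$, $p_1=0.25$ and $p_2=0.0288$. Then
\begin{align}
\sigma=h(0.25)+h(0.0288)>0.9996,\qquad\eta=h(0.1394)+h(0.0144)<0.6914 .
\end{align}
Both $\eta$ and $1-\sigma+\eta$ are less than $0.6918$, so Proposition~\ref{prop:general} gives Theorem~\ref{thm:short}(i). The deterministic protocol with cost \eqref{eq:cost} gives Theorem~\ref{thm:gaf}, without using Lemma~\ref{lem:cds}. For comparison, $r=1$ gives $\min_p\{1-h(p)+h(p/2)\}=0.728\ldots$, the exponent of \cite{AL}.

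For polynomial message length, take $r=\lceil2/\epsilon\rceil$ and $p_i=\frac12\big(\frac{r+1-i}{r}\big)^2$. Since $h(p_1)=1$ and $h(p_{r+1})=0$,
\begin{align}
1-\sigma+\eta=\frac12+\sum_{i=1}^r\Big(h(\bar p_i)-\frac{h(p_i)+h(p_{i+1})}2\Big).
\end{align}
The $i$th summand is the average of the relative entropies of the Bernoulli distributions with parameters $p_i$ and $p_{i+1}$ from the one with parameter $\bar p_i$. Bounding relative entropy by the $\chi^2$-divergence, and using $\bar p_i\leq\frac12$, we see that it is at most
\begin{align}
\frac{(p_i-p_{i+1})^2}{4\bar p_i(1-\bar p_i)\ln2}\leq\frac{(p_i-p_{i+1})^2}{(p_i+p_{i+1})\ln2}\leq\frac{2(\sqrt{p_i}-\sqrt{p_{i+1}})^2}{\ln2}=\frac1{r^2\ln2}.
\end{align}
Hence $1-\sigma+\eta\leq\frac12+\frac1{r\ln2}<\frac12+\frac{3\epsilon}4$. Also, $\sigma-1\leq r-1\leq2/\epsilon$. For $L\geq K^{2/\epsilon}$, the second term in \eqref{eq:general} is therefore at least the first, and
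\begin{align}
D\leq K^{1/2+3\epsilon/4+o(1)}L\leq K^{1/2+\epsilon}L
\end{align}
for all sufficiently large $K$. This proves Theorem~\ref{thm:short}(ii).

\end{document}
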